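# Policy Learning from Several Biased Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker choosing a treatment policy can often consult several randomized trials, none of which recruited a random sample of the target population. For one two-arm trial with continuous outcomes, Lei, Sahoo and Wager (2023) found the deterministic max-min, max-min gain and minimax regret policies when unobservables change selection probabilities by at most a factor $\Gamma$. We solve these problems for $m$ trials, $K$ treatments, arbitrary integrable outcomes, and deterministic or randomized policies. Intersecting the single-trial bounds is not enough, because disagreement between trials on one arm tightens the bounds on other arms. We give closed-form policies for two trials, and for any number of two-arm trials with binary outcomes. Outside these cases the max-min policy may have to randomize. We also determine, up to universal constants for all $(\Gamma,K,m)$, how much an arm-by-arm analysis inflates $\log\Gamma$. Finally, we give convex end-to-end losses, including one for the two-arm minimax regret policy, a case that Lei et al. left open.

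## 1 Introduction

A treatment is often tested in several randomized trials before it is assigned to a target population. Each trial recruits in its own way, and enrollment may depend on traits that nobody records. Formally, a unit has covariates $X$ and potential outcomes $\mathbf Y=(Y(1),\dots,Y(K))$. These have law $Q$ in the target and law $P_j$ in trial $j=1,\dots,m$. We use the selection model of Lei, Sahoo and Wager (2023), henceforth LSW, in its likelihood ratio form.

**Definition 1.** The law $Q$ generates $P$ under $\Gamma$-biased sampling if $dP_X/dQ_X$ is bounded and, for almost every $x$, the conditional laws of $\mathbf Y$ satisfy
$$\Gamma^{-1}Q(\cdot\mid x)\le P(\cdot\mid x)\le \Gamma\, Q(\cdot\mid x).$$

LSW treat the case $m=1$, $K=2$, with continuous outcomes and deterministic policies. Their Theorems 1, 3 and 5 express the optimal policies through the conditional value-at-risk (CVaR). Their Theorem 7 shows that the bias constraint can be imposed on each arm separately.

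With several trials, it is tempting to keep working arm by arm and to intersect the constraints from the different trials. This can select a treatment that is strictly worse in every compatible target population (Section 5). The reason is that all arms of a trial share one selection mechanism. If two trials disagree strongly under control, they must have over-recruited different people, and so their biases under treatment partly cancel.

We make three contributions. In Section 2, we identify all three robust policies for arbitrary $K$ and $m$. We find exactly which complete designs always reduce to comparing intervals, and we give the intervals in closed form. In Section 3, we show that the equivalence theorem of LSW holds only for $m=1$, and we replace it by a sharp quantitative version. In Section 4, we derive convex learning objectives. Section 5 contains an example. All results are at the population level; we do not study estimation rates.

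### 1.1 Related Work

The selection model goes back to Aronow and Lee (2013) and Sahoo et al. (2022). Since LSW, Asiaee et al. (2026) have given single-trial bounds that allow atoms, and Wang (2026) has bounded transported quantile effects. Jin et al. (2025) derive robust policies, including randomized minimax regret rules, under bounded confounding. Each of these papers uses one source of outcome data.

For several trials, Dahabreh et al. (2020) assume selection on observables, and Manski (2020) intersects study-specific bounds. The step from interval bounds to minimax regret rules is due to Manski (2007) and Stoye (2007); see Hruza et al. (2026) for learning with many treatments. To our knowledge, the sharp bounds under joint $\Gamma$-biased sampling into several trials were not known.

Our proofs borrow from the theory of Bell inequalities, with trials and arms playing the roles of the two parties' measurements. The gluing step in Lemma 10 follows Fine (1982) and Pironio (2014). For known target marginals, the inequalities in Lemma 11 and in the proof of Theorem 3 are those of Clauser et al. (1969). Their sufficiency for finite outcomes is due to Collins and Gisin (2004) and Pironio (2014). Our target marginals are unknown. The new observation is that, under Definition 1, all but one of them cancel from each inequality, and this yields the closed forms. Theorem 5(a) uses inequalities of Froissart (1981) and Pironio (2014), and Theorem 5(b) is in the spirit of Pitowsky (1991).

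Section 3 draws on differential privacy. The reduction to extreme likelihood ratios follows Kairouz et al. (2016), and the half-space randomization follows Duchi et al. (2013). The expression $\gamma\sqrt K+K\gamma^2$ is familiar from Dwork et al. (2010), who allow the ratio bound to fail with small probability. Bluhm et al. (2022) find related square-root noise thresholds for hypercubes. Theorem 6 allows no failure probability and covers every level of bias.

## 2 Identification

We describe the plausible target populations, state the objectives, and then solve for the optimal policies.

### 2.1 Robustness Set

Fix $\Gamma>1$, $K\ge2$, and a target covariate law $Q_X$ on a standard Borel space. Let $\mathcal J_w\neq\emptyset$ be the set of trials that include arm $w$. Every trial includes at least one arm. The design is *complete* if every trial includes every arm. For $j\in\mathcal J_w$, randomization identifies the law $P_{jw}(\cdot\mid x)$ of $Y(w)$ given $X=x$ in trial $j$.

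Let $\mathcal S^\Gamma_x$ be the set of laws $Q$ on $\mathbb R^K$ for which there are laws $P_1,\dots,P_m$ satisfying
$$\Gamma^{-1}Q\le P_j\le\Gamma Q,\qquad\text{the $w$-th marginal of $P_j$ is $P_{jw}(\cdot\mid x)$ whenever } j\in\mathcal J_w.\tag{1}$$
The robustness set $\mathcal S^\Gamma$ consists of the laws of $(X,\mathbf Y)$ with covariate law $Q_X$ and conditional laws in $\mathcal S_x^\Gamma$ almost everywhere.

We assume that $\mathcal S^\Gamma$ is nonempty, that each trial's covariate law has a positive bounded density with respect to $Q_X$, and that $\iint|y|\,P_{jw}(dy\mid x)\,Q_X(dx)<\infty$. Statements about $x$ hold almost everywhere, and we often suppress $x$.

The identified set of conditional means and its support function are
$$\mathcal M(x)=\{\mathbb E_Q[\mathbf Y]:Q\in\mathcal S^\Gamma_x\},\qquad \sigma_x(c)=\sup_{\mu\in\mathcal M(x)}c\cdot\mu .$$

### 2.2 Objectives

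Let $\delta_1,\dots,\delta_K$ be the unit vectors. A policy is a measurable map $\pi$ from covariates into $\mathcal Z$. For deterministic policies $\mathcal Z=\{\delta_1,\dots,\delta_K\}$, and for randomized policies $\mathcal Z$ is the probability simplex. Write $V_Q(\pi)=\mathbb E_Q[\pi(X)\cdot\mathbf Y]$ and let $\pi_0$ be a baseline policy. With $Q$ ranging over $\mathcal S^\Gamma$, the max-min, max-min gain and minimax regret problems are
$$\max_\pi\inf_Q V_Q(\pi),\qquad \max_\pi\inf_Q\{V_Q(\pi)-V_Q(\pi_0)\},\qquad \min_\pi\sup_Q\sup_{\pi'}\{V_Q(\pi')-V_Q(\pi)\}.\tag{2}$$

### 2.3 Results

Let $\mathcal V=\{\Gamma^{-1},\Gamma\}^m$. A *type* $s\in\mathcal V$ records which trials over-recruit a unit. Put $\lambda_w=\sum_{j\in\mathcal J_w}P_{jw}$ and $p_w=(dP_{jw}/d\lambda_w)_{j\in\mathcal J_w}$. For $b\in\mathbb R^{\mathcal V}$, define the linear program
$$\Phi_w(p,b)=\max\Big\{\sum_s n_sb_s:\ n\ge0,\ \sum_s n_ss_j=p_j\text{ for all }j\in\mathcal J_w\Big\}.$$

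**Theorem 1.** *For every design, $\sigma_x(c)$ is the value of the finite-dimensional convex program*
$$\sigma_x(c)=\inf_{a\in\mathbb R^{K\times\mathcal V}}\Big\{\max_{s}\sum_w a_{ws}+\sum_w\int\Phi_w\big(p_w(y),(c_wy-a_{ws})_{s}\big)\,\lambda_w(dy)\Big\}.\tag{3}$$
*The problems in (2) have solutions. A policy solves them if and only if, almost everywhere, $\pi(x)$ minimizes over $z\in\mathcal Z$ the respective convex function*
$$\sigma_x(-z),\qquad\sigma_x(\pi_0(x)-z),\qquad\max_k\sigma_x(\delta_k-z).\tag{4}$$
Proof in Appendix B.3.

In two cases the program has an explicit solution. Set
$$\zeta=\frac1{\Gamma+1},\qquad\kappa=\Gamma+\Gamma^{-1},\qquad \mathrm{CVaR}_t(Z)=\frac1{1-t}\int_t^1F_Z^{-1}(v)\,dv .$$

**Theorem 2.** *Consider a complete design with $m=2$. Let $\bar y_{jw}$ be the mean of $P_{jw}$, and let $T_w$ be the total variation distance between $P_{1w}$ and $P_{2w}$. Define*
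$$T=\max_wT_w,\qquad u=\Gamma-1-T,\qquad \ell=1-\Gamma^{-1}-T .$$
*Then $\ell\ge0$, and $O_w=\Gamma^2(P_{1w}\wedge P_{2w})-(P_{1w}\vee P_{2w})$ is a nonnegative measure with mass $|O_w|=\Gamma^2-1-(\Gamma^2+1)T_w>0$. Let $Z_w$ have law $O_w/|O_w|$. We have $\mathcal M=\prod_w[\mu_w^-,\mu_w^+]$, where*
$$\kappa\mu_w^\pm=\bar y_{1w}+\bar y_{2w}\ \pm\ u\,\mathrm{CVaR}_{1-u/|O_w|}(\pm Z_w)\ \pm\ \ell\,\mathrm{CVaR}_{1-\Gamma^2\ell/|O_w|}(\mp Z_w).\tag{5}$$
*The last term is omitted if $\ell=0$.* Proof in Appendix B.4.

The other arms therefore affect the bounds for arm $w$ through a single number, the largest disagreement $T$.

**Theorem 3.** *Consider a complete design with $K=2$, any $m$, and outcomes in $\{0,1\}$. Let $\bar y_{jw}$ be the success probability under $P_{jw}$, and let $w'$ be the arm other than $w$. Then $\mathcal M=\prod_w[\mu_w^-,\mu_w^+]$, where*
$$\mu_w^-=\max_{j,k\le m}\max\Big\{\frac{\bar y_{jw}}\Gamma,\ 1-\Gamma(1-\bar y_{jw}),\ \frac{\bar y_{jw}+\bar y_{kw}+|\bar y_{jw'}-\bar y_{kw'}|-1+\Gamma^{-1}}\kappa\Big\},$$
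$$\mu_w^+=\min_{j,k\le m}\min\Big\{\Gamma \bar y_{jw},\ 1-\frac{1-\bar y_{jw}}\Gamma,\ \frac{\bar y_{jw}+\bar y_{kw}-|\bar y_{jw'}-\bar y_{kw'}|-1+\Gamma}\kappa\Big\}.$$
Proof in Appendix B.5.

When $\mathcal M$ is a rectangle, $\sigma_x(-z)=-z\cdot\mu^-$ and $\sigma_x(\delta_k-z)=\sum_{w\ne k}z_w(\mu_k^+-\mu_w^-)$. Substituting into (4) gives the policies.

**Corollary 4.** *In the setting of Theorem 2 or 3, the following policies are optimal.*

1. *Max-min: choose an arm maximizing $\mu_w^-$.*
2. *Max-min gain, when $\pi_0(x)=\delta_k$: choose an arm $w\neq k$ maximizing $\mu_w^-$ if this maximum is at least $\mu_k^+$. Otherwise keep arm $k$.*
3. *Deterministic minimax regret: choose an arm minimizing $\max_{k\ne w}\mu_k^+-\mu_w^-$.*
4. *Randomized minimax regret: minimize $\max_k\sum_{w\ne k}z_w(\mu_k^+-\mu_w^-)$. For $K=2$, take $z_w\propto(\mu_w^+-\mu_{w'}^-)_+$, or any $z$ if both weights vanish.*

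*The first two policies are also optimal among randomized policies.*

A single trial has the same robustness set as two copies of itself. In that case $T=0$ and $Z_w\sim P_{1w}$, and (5) simplifies to
$$\mu_w^\pm=\Gamma\bar y_{1w}\pm(\Gamma-1)\,\mathrm{CVaR}_\zeta(\mp Z_w).$$
With $K=2$, parts 1–3 of Corollary 4 then recover Theorems 1, 3 and 5 of LSW.

Among complete designs, Theorems 2 and 3 cover all the cases in which the identified set is always a rectangle.

**Theorem 5.** *Suppose there are no covariates and policies may randomize.*

*(a) Fix $\Gamma>1$ and $m\ge3$. Suppose either that $K\ge3$ and each arm may take two values, or that $K=2$ and the arms may take two and three values. There is a complete design for which $\mathcal M$ is not a rectangle and no deterministic policy is max-min optimal.*

*(b) If $\Gamma$ and a possibly incomplete design are part of the input, each problem in (2) is NP-hard. This holds even if every arm takes at most two values.*

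Proof in Appendix B.6.

## 3 Equivalence

The observed-data robustness set of LSW constrains only the marginals $Q_w$ of the target. With several trials, it requires
$$\Gamma^{-1}Q_w\le P_{jw}\le\Gamma Q_w\qquad\text{for all }j,w.\tag{6}$$
This relaxation always gives a rectangle and avoids the $2^m$ types. We measure its cost by the amount of bias needed to account for everything it allows.

**Definition 2.** A number $\Lambda\geq1$ is *sufficient* for $(\Gamma,K,m)$ if all laws $Q_w,P_{jw}$ satisfying (6) are the marginals of some laws $Q,P_j$ on $\mathbb R^K$ with $\Lambda^{-1}Q\le P_j\le\Lambda Q$ for every $j$. Let $\Gamma^*(\Gamma,K,m)$ be the infimum of the sufficient numbers.

Let $\sigma^\Gamma_{\rm obs}$ be the support function of the means allowed by (6). If $\Lambda$ is sufficient, then
$$\sigma^\Gamma\le\sigma^\Gamma_{\rm obs}\le\sigma^\Lambda .$$
For incomplete designs, this follows by setting $P_{jw}=Q_w$ for the missing arms. Thus a policy computed from (6) has a guarantee under $\Gamma$-biased sampling that is at least as good as the best guarantee under $\Lambda$-biased sampling.

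**Theorem 6.** *Let $\Gamma>1$ and $K\ge2$.*

*(a) For one trial, $\Gamma^*(\Gamma,K,1)=\Gamma$.*

*(b) For two trials, $\Gamma^*(\Gamma,K,2)$ is the positive root of $\Lambda-\Gamma/\Lambda=2\Gamma-1-\Gamma^{-1}$. This root exceeds $\Gamma$.*

*(c) Let $K\bar U\sim\mathrm{Binomial}(K,\zeta)$. Then $\sup_m\Gamma^*(\Gamma,K,m)$ is the unique $\Lambda>1$ solving*
$$\Lambda^{-1}\zeta+(1-\Lambda^{-1})\,\mathrm{CVaR}_{\Lambda/(\Lambda+1)}(\bar U)=1-\zeta .\tag{7}$$
*For $K=2$, it equals $\Gamma^2$.*

*(d) Let $\gamma=\log\Gamma$. Up to universal multiplicative constants, for all $\Gamma$, $K$ and $m$,*
$$\log\Gamma^*(\Gamma,K,m)\asymp\min\Big\{\gamma\sqrt K+K\min(\gamma,\gamma^2),\ \ \gamma+\log(1+\gamma\sqrt m)\Big\}.$$

Proof in Appendix B.7.

Part (a) extends the equivalence of LSW to $K$ arms and general outcomes. Since $\Gamma^*$ is nondecreasing in $m$, part (b) shows that equivalence fails for every $m\ge2$. When the bias is small, part (d) says that the relaxation inflates $\log\Gamma$ by a factor of order $\sqrt{\min(K,m)}$ in the worst case.

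## 4 End-to-End Policy Learning via RU Regression

Formula (3) involves outcome densities. We can avoid estimating them by extending Rockafellar–Uryasev (RU) regression (Rockafellar and Uryasev, 2000; Sahoo et al., 2022).

Pool the trials into observations $(X,J,W,Y)$, where $J$ labels the trial and $W$ the arm. Assume that $e_{jw}(x)=\mathbb P(J=j,W=w\mid X=x)$ is known and bounded away from zero for $j\in\mathcal J_w$. For one trial, this is the randomization probability. For $c\in\mathbb R^K$, $a\in\mathbb R^{K\times\mathcal V}$ and $g\in\mathbb R^m$, define
$$L(c,a,g;x,j,w,y)=\max_s\sum_ka_{ks}+\frac1{e_{jw}(x)}\Big(g_j+\max_s\frac{c_wy-a_{ws}-\sum_{i\in\mathcal J_w}s_ig_i}{\sum_{i\in\mathcal J_w}s_i}\Big).$$
This loss is jointly convex in $(c,a,g)$. When $m=1$, the variable $g$ cancels. For bounded measurable functions $c,\alpha,g$, put
$$\mathcal L(c,\alpha,g)=\mathbb E\big[L(c(X),\alpha(X),g(X,W,Y);X,J,W,Y)\big].$$

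**Theorem 7.** *We have $\inf_{\alpha,g}\mathcal L(c,\alpha,g)=\mathbb E[\sigma_X(c(X))]$. Suppose also that $Q_X$ has density at most $C$ with respect to the pooled covariate law, and let $\pi$ range over randomized policies.*

*(a) If $(\pi,\alpha,g)$ minimizes $\mathcal L(-\pi,\alpha,g)$ to within $\epsilon$, then $\pi$ is max-min optimal to within $C\epsilon$. The same holds for $\mathcal L(\pi_0-\pi,\alpha,g)$ and max-min gain.*

*(b) Let $K=2$, and suppose $(\pi,\alpha,g,\alpha',g')$ minimizes the convex objective*
$$\mathcal L(\delta_1-\pi,\alpha,g)+\mathcal L(\delta_2-\pi,\alpha',g')$$
*to within $\epsilon$. Then choosing an arm that maximizes $\pi_w(x)$ attains the deterministic minimax regret to within $2C\epsilon$.*

Proof in Appendix B.8.

The minimax regret objective of LSW is nonconvex, and they leave its optimization open. Part (b) with $m=1$ is a convex formulation of their problem.

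## 5 Example

Take $\Gamma=2$, two trials, binary outcomes and no covariates. The control (arm 1) succeeds with probability $3/4$ in the first trial and $1/4$ in the second. The treatment (arm 2) succeeds with probability $2/3$ in both.

| Analysis | Control mean | Treatment mean | Max-min gain over control |
|---|---|---|---|
| First trial alone | $[1/2,\,7/8]$ | $[1/3,\,5/6]$ | control |
| Second trial alone | $[1/8,\,1/2]$ | $[1/3,\,5/6]$ | control |
| Trials pooled equally | $[1/4,\,3/4]$ | $[1/3,\,5/6]$ | control |
| Intersection (6) | $\{1/2\}$ | $[1/3,\,5/6]$ | control |
| Theorem 2 or 3 | $\{1/2\}$ | $[8/15,\,11/15]$ | treatment |

Treatment is strictly better in every compatible target, so the minimax regret is zero. None of the first four analyses detects this, and the max-min policy based on (6) also chooses control.

The improvement in interval length can be an arbitrarily large factor. For general $\Gamma$, let the control probabilities be $1/(2\Gamma)$ and $1-1/(2\Gamma)$, and let both treatment probabilities be $1/2$. The interval for the treatment mean has length $(\Gamma-1)/\Gamma$ under (6). Its sharp length is $(\Gamma-1)^2/(\Gamma^2+1)$, which is of smaller order as $\Gamma\to1$.

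## A Standard Results

**Lemma 8.**

*(a) Let $f(x,v)$ be a real Borel function on a Borel subset $D$ of a product of standard Borel spaces. Its supremum over the section $D_x$ is universally measurable in $x$. Where finite, the supremum is attained to within any $\epsilon>0$ by a universally measurable selector (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50).*

*(b) A real function that is measurable in $x$ and continuous in $v$ on a compact metric space has a measurable minimizer $v(x)$ (Aliprantis and Border, 2006, Theorem 18.19).*

*(c) Consider a function that is affine and continuous in each of two arguments. If they range over convex sets, one of which is compact, then supremum and infimum can be exchanged (Sion, 1958).*

**Lemma 9** (Neyman–Pearson). *Let $O$ be a finite measure on $\mathbb R$ with a first moment and quantile function $F$ on $(0,|O|)$. Among functions $0\le h\le1$ with $\int h\,dO=t$, the maximum of $\int yh\,dO$ is $\int_{|O|-t}^{|O|}F$ and the minimum is $\int_0^tF$. Consequently, for integrable $Z$,*
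$$\max\{\mathbb E[sZ]:\Lambda^{-1}\le s\le\Lambda,\ \mathbb Es=1\}=\Lambda^{-1}\mathbb EZ+(1-\Lambda^{-1})\mathrm{CVaR}_{\Lambda/(\Lambda+1)}(Z),$$
*and the maximum is attained by a function of $Z$.*

## B Proofs of Main Results

### B.1 Notation

Write $\omega=\Gamma-\Gamma^{-1}$. Then $\omega\zeta=1-\Gamma^{-1}$ and $\Gamma\zeta=1-\zeta$. The total mass of a nonnegative measure $N$ is $|N|$. Under (6), put $r_{jw}=dP_{jw}/dQ_w$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

We call laws $(Q_w)$ *feasible* if they are the marginals of some $Q$ satisfying (1).

### B.2 Technical Lemmas

These lemmas hold for arbitrary laws $P_{jw}$, without the assumptions of Section 2.1 on moments or nonemptiness.

**Lemma 10.** *The laws $(Q_w)$ are feasible if and only if there are a probability vector $\nu$ on $\mathcal V$ and nonnegative measures $N_{ws}$ such that*
$$|N_{ws}|=\nu_s,\qquad\sum_sN_{ws}=Q_w,\qquad\sum_ss_jN_{ws}=P_{jw}\quad(j\in\mathcal J_w).$$
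*For $m=1$, feasibility is equivalent to (6).* Proof in Appendix C.1.

**Lemma 11.** *In a complete design with $m=2$, the laws $(Q_w)$ are feasible if and only if (6) holds and*
$$|(P_{1w}+P_{2w}-\kappa Q_w)_+|\le1-\Gamma^{-1}-T\qquad\text{for every }w.$$
Proof in Appendix C.2.

### B.3 Proof of Theorem 1

Fix $x$. Let $\mathcal C$ consist of the probability vectors $\nu$ together with the functions $n_{ws}\ge0$ satisfying $\sum_ss_jn_{ws}=dP_{jw}/d\lambda_w$ for $j\in\mathcal J_w$. These constraints imply $n_{ws}\le\Gamma$. Hence $\mathcal C$ is convex and compact when each $L^\infty(\lambda_w)$ carries its weak-\* topology. Lemma 10 gives
$$\sigma_x(c)=\sup_{(\nu,n)\in\mathcal C}\ \inf_a\Big\{\sum_s\nu_s\sum_wa_{ws}+\sum_{w,s}\int(c_wy-a_{ws})\,n_{ws}\,d\lambda_w\Big\},$$
because the infimum enforces $\int n_{ws}\,d\lambda_w=\nu_s$.

Since $y\in L^1(\lambda_w)$, Lemma 8(c) lets us exchange the supremum and infimum. The supremum over $\nu$ is $\max_s\sum_wa_{ws}$. The supremum over $n$ can be taken pointwise in $y$, since the first optimal basic solution in a fixed ordering of bases is measurable. This proves (3).

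The set of tuples $(x,Q,P_1,\dots,P_m)$ satisfying (1) is Borel, because the constraints can be checked on a countable generating algebra. Apply Lemma 8(a) and modify the selector on a null set to make it Borel. For bounded measurable $c$, this gives
$$\sup_{Q\in\mathcal S^\Gamma}\mathbb E_Q[c(X)\cdot\mathbf Y]=\mathbb E_{Q_X}[\sigma_X(c(X))].$$
Take $c=-\pi$, $c=\pi_0-\pi$ and $c=\pi'-\pi$. In the last case, convexity of $\sigma_x$ shows that the supremum over $\pi'$ is $\mathbb E_{Q_X}[\max_k\sigma_X(\delta_k-\pi(X))]$.

Thus each problem minimizes the integral of the corresponding function in (4). These functions are continuous in $z$ because $\mathcal M(x)$ is bounded. Lemma 8(b) supplies a measurable pointwise minimizer, which completes the proof. ∎

### B.4 Proof of Theorem 2

Some feasible $(Q_w)$ exists. Hence (6) gives $O_w\ge0$, and Lemma 11 gives $\ell\ge0$. The measures $P_{1w}\wedge P_{2w}$ and $P_{1w}\vee P_{2w}$ have masses $1-T_w$ and $1+T_w$, which gives the formula for $|O_w|$. Moreover,
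$$u-\ell=\kappa-2>0,\qquad u+\Gamma^2\ell=\Gamma^2-1-(\Gamma^2+1)T\le|O_w|.\tag{8}$$

Each condition in Lemma 11 is convex and involves only one $Q_w$. Therefore $\mathcal M$ is a product of intervals, and it remains to find their endpoints. We have
$$\kappa\Gamma(P_{1w}\wedge P_{2w})=P_{1w}+P_{2w}+O_w,\qquad\kappa\Gamma^{-1}(P_{1w}\vee P_{2w})=P_{1w}+P_{2w}-\Gamma^{-2}O_w .$$
The admissible $Q_w$ are thus exactly the measures $(P_{1w}+P_{2w}+hO_w)/\kappa$ with
$$-\Gamma^{-2}\le h\le1,\qquad\int h\,dO_w=u-\ell,\qquad t:=\int h_-\,dO_w\le\ell .$$

Let $F$ be the quantile function of $O_w$. Applying Lemma 9 to $h_+$ and $\Gamma^2h_-$ gives
$$\int yh\,dO_w\le\int_{|O_w|-(u-\ell+t)}^{|O_w|}F\ -\ \Gamma^{-2}\int_0^{\Gamma^2t}F .$$
The right side is absolutely continuous in $t$, with derivative $F(|O_w|-u+\ell-t)-F(\Gamma^2t)$. By (8), this derivative is nonnegative for $t\le\ell$. The bound is therefore largest at $t=\ell$.

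That value is attained by $h=h'-\Gamma^{-2}h''$, where $h'$ selects the top mass $u$ of $O_w$ and $h''$ selects the bottom mass $\Gamma^2\ell$, as in Lemma 9. This $h$ is admissible because $h_-\le\Gamma^{-2}h''$. We obtain the formula for $\mu_w^+$. Replacing $y$ by $-y$ gives $\mu_w^-$. ∎

### B.5 Proof of Theorem 3

Fix target means $\mu_1,\mu_2$ satisfying the necessary condition (6). This condition accounts for the first two terms in each bound. A joint law $Q=(q_{y_1y_2})$ with these means is determined by $\theta=q_{11}+q_{00}$, which ranges over an interval $I_0$.

A law $P_j$ with the observed marginals has one free parameter, $P_j(1,1)$. The ratio bound in each of the four cells confines this parameter to an interval. Finitely many intervals have a common point if and only if every two of them do.

For two cells in the same row or column, the pairwise condition is part of (6). For the main diagonal, it is
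$$\Gamma^{-1}q_{11}-\Gamma q_{00}\le\bar y_{j1}+\bar y_{j2}-1\le\Gamma q_{11}-\Gamma^{-1}q_{00}.$$
For the other diagonal, replace $q_{11},q_{00}$ by $q_{10},q_{01}$ and the middle term by $\bar y_{j1}-\bar y_{j2}$. With $\Delta_{jw}=2\bar y_{jw}-1-\kappa(\mu_w-\tfrac12)$, the two diagonal conditions become
$$|\Delta_{j1}+\Delta_{j2}|\le\omega\theta,\qquad|\Delta_{j1}-\Delta_{j2}|\le\omega(1-\theta).$$

These conditions define an interval $I_j$ for $\theta$. The means are feasible exactly when $I_0,\dots,I_m$ have a common point. By the one-trial case of Lemma 10, every $I_j$ meets $I_0$. Feasibility is therefore equivalent to
$$|\Delta_{j1}+\Delta_{j2}|+|\Delta_{k1}-\Delta_{k2}|\le\omega\qquad\text{for all }j,k.$$

For each unordered pair $j,k$, this bounds the eight signed sums of $\Delta_{j1},\Delta_{j2},\Delta_{k1},\Delta_{k2}$ that have an odd number of minus signs. Regrouping by arm gives the equivalent conditions
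$$|\Delta_{jw}+\Delta_{kw}|+|\Delta_{jw'}-\Delta_{kw'}|\le\omega\qquad\text{for all }j,k,w.$$
The second term equals $2|\bar y_{jw'}-\bar y_{kw'}|$, so each condition involves only $\mu_w$. Solving for $\mu_w$ gives the third terms in the bounds. ∎

### B.6 Proof of Theorem 5

**Part (a).** Extra trials can be duplicates, and extra arms can be low constants. It therefore suffices to construct two examples with $m=3$. Call a function *additive* if it is a sum of functions of single arms. In both examples the additive functions form a space of dimension four.

*Three arms.* Let $Y(w)=B_w\in\{0,1\}$, and set
$$f_1=B_1+B_2+B_3-2,\qquad f_2=B_1+B_2-B_3-1,\qquad f_3=B_1-B_2 .$$
Under $Q^0$, let $(B_1,B_2)$ equal $(1,1),(1,0),(0,1),(0,0)$ with probabilities $\zeta,\zeta/2,\zeta/2,1-2\zeta$. Let $B_3$ be an independent fair coin. Here $\sum_j(f_j)_+=B_1$ and $\sum_jf_j=3B_1+B_2-3$.

*Two arms.* Let $Y(1)=B_1\in\{0,1\}$ and $Y(2)\in\{0,1,1+\epsilon\}$. Put $B_2=\mathbb I(Y(2)\neq0)$ and
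$$f_1=B_1+\mathbb I(Y(2)=1)-1,\qquad f_2=B_1+\mathbb I(Y(2)=1+\epsilon)-1,\qquad f_3=B_2-B_1 .$$
Under $Q^0$, let $B_1$ be a fair coin, and independently give each nonzero value of $Y(2)$ probability $\zeta/2$. Here $\sum_j(f_j)_+=B_2$ and $\sum_jf_j=B_1+2B_2-2$.

Let $\psi(t)=\max(\Gamma t,t/\Gamma)=\omega t_++t/\Gamma$. Both examples have the following properties.

1. $\sum_j\psi(f_j)=c_0+c_1B_1+c_2B_2$ with $c_1,c_2>0$.
2. $Q^0$ has full support, and $Q^0(f_j>0)<\zeta<Q^0(f_j\ge0)$.
3. Every additive function vanishing on $\{f_j=0\}$ is a multiple of $f_j$.
4. $B_1$ is not in the span of $1,\psi(f_1),\psi(f_2),\psi(f_3)$.

Properties 1 and 2 follow by substitution. Property 3 holds because restriction to $\{f_j=0\}$ has rank three. Indeed, this set contains three affinely independent points in the first example, and one cell for each value of $Y(2)$ in the second.

For property 4, suppose $B_1=t_0+\sum_jt_j\psi(f_j)$. Then $\sum_jt_j(f_j)_+$ is additive. In the first example it vanishes when $B_1=0$, so it depends only on $B_1$. In the second it vanishes when $Y(2)=0$, so it depends only on $Y(2)$. Either way $t_1=t_2=t_3$, which contradicts property 1.

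We now define the trials. Let $s_j$ equal $\Gamma$ where $f_j>0$ and $\Gamma^{-1}$ where $f_j<0$. Where $f_j=0$, let it be the constant that makes $\mathbb E_{Q^0}s_j=1$. By property 2, this constant lies strictly between $\Gamma^{-1}$ and $\Gamma$. Let trial $j$ have the marginals of $s_jQ^0$.

Since $f_j$ is additive and $s_jf_j=\psi(f_j)$, every $Q$ satisfying (1) has
$$\mathbb E_Q\psi(f_j)\ge\mathbb E_{P_j}f_j=\mathbb E_{Q^0}\psi(f_j).$$
By property 1, $Q^0$ therefore minimizes $\mathbb E_Q[c_1B_1+c_2B_2]$.

By property 4, there are laws $Q$ arbitrarily close to $Q^0$ that preserve every $\mathbb E\psi(f_j)$ but change $\mathbb EB_1$. We claim that they satisfy (1). The functional $g\mapsto\int gs_j\,d(Q^0-Q)$ on additive functions vanishes at $f_j$. By property 3, it is represented by a signed measure $D_j$ on $\{f_j=0\}$, which we can choose linearly in $Q^0-Q$. Then $s_jQ+D_j$ has the observed marginals. It lies between $\Gamma^{-1}Q$ and $\Gamma Q$ once $Q$ is close enough to $Q^0$, which proves the claim.

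We have found two minimizers with different values of $\mathbb EB_1$. Hence
$$c_1\inf_Q\mathbb E_QB_1+c_2\inf_Q\mathbb E_QB_2<\inf_Q\mathbb E_Q[c_1B_1+c_2B_2].$$
The gap does not depend on $\epsilon$. For small $\epsilon$, the inequality persists with $Y(1),Y(2)$ in place of $B_1,B_2$, so $\mathcal M$ is not a rectangle.

Finally, shift arm 1 so that arms 1 and 2 have equal lower bounds, and shift any other arm below them. The lottery over arms 1 and 2 with odds $c_1:c_2$ has a strictly better worst case than every single arm.

**Part (b).** The fractional chromatic number $\chi$ of a graph is the least total weight on independent sets that covers every vertex with weight at least one. Approximating $\chi$ within any constant factor is NP-hard (Lund and Yannakakis, 1994).

Take a graph with $n\ge2$ vertices and no isolated vertex, and let $\Gamma=n$. Each vertex $w$ labels one trial and one arm, with outcomes in $\{-3,-2\}$. Let $E_w=\{Y(w)=-2\}$. Arm $w$ appears in trial $w$, where $E_w$ has probability $\Gamma\zeta$, and in the neighboring trials, where $E_w$ has probability $\zeta/\Gamma$. Every trial also includes a Bernoulli$(1/2)$ arm $\star$ and an arm with constant outcome $t\in[0,1/2]$. The constant arm is the baseline.

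The vertex arms force $Q(E_w)=\zeta$. This in turn forces $dP_w/dQ=\Gamma^{-1}+\omega\mathbb I(E_w)$, and then $Q(E_j\cap E_w)=0$ for adjacent $j,w$. Thus $\{w:E_w\text{ occurs}\}$ is almost surely an independent set. With $q_y=Q(Y(\star)=y)$, the constraints from arm $\star$ are
$$Q(Y(\star)=y,\ E_j)=\frac{1/2-q_y/\Gamma}{\omega}\qquad\text{for all }j\text{ and }y\in\{0,1\}.$$
Conversely, these equations imply $Q(E_j)=\zeta$. Together with the independent-set condition, they imply (1).

Subsets of independent sets are independent. Hence a measure of mass $q$ on independent sets can cover every vertex with weight exactly $h\ge0$ if and only if $q\ge\chi h$. It follows that the mean of arm $\star$ ranges over $[q_*,1-q_*]$, where
$$q_*=\frac{\Gamma\chi}{2(\Gamma^2-1+\chi)}\in\Big[\frac{\chi}{4n},\frac{\chi}{2n}\Big].$$
Since $\chi\le n$, the robustness set is nonempty.

If $t<q_*$, always choosing $\star$ is the unique optimum of all three problems. If $t>q_*$, it is optimal for none of them, since giving the constant arm a small probability improves each criterion. Bisection on $t$ with $O(\log n)$ calls to a policy solver therefore approximates $\chi$ within a constant factor. ∎

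### B.7 Proof of Theorem 6

Ratio bounds pass to marginals, and $r_{jw}$ can equal $\Gamma$ with positive probability. Hence $\Gamma^*\ge\Gamma$. Also, $\Gamma^*$ is nondecreasing in each of its arguments. Part (a) now follows from Lemma 10.

**Part (b).** By Lemma 11 at level $\Lambda$, a number $\Lambda\ge\Gamma$ is sufficient exactly when all laws satisfying (6) obey
$$\mathbb E_{Q_w}(r_{1w}+r_{2w}-\Lambda-\Lambda^{-1})_++T\le1-\Lambda^{-1}\qquad\text{for every }w.$$
The sum $r_{1w}+r_{2w}$ lies in $[2/\Gamma,2\Gamma]$ and has mean 2. By convexity, the first term is at most $\zeta(2\Gamma-\Lambda-\Lambda^{-1})_+$. Both trials dominate $Q_w/\Gamma$ in every arm, so $T\le1-\Gamma^{-1}$.

Both bounds are attained together by ratios that equal $\Gamma$ on a set of probability $\zeta$ and $\Gamma^{-1}$ elsewhere. Use the same set for both trials in arm 1, and disjoint sets in arm 2. Thus $\Lambda$ is sufficient if and only if
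$$\zeta(2\Gamma-\Lambda-\Lambda^{-1})_+\le\Gamma^{-1}-\Lambda^{-1}.$$
The left side is nonincreasing, the right side is increasing, and the inequality fails at $\Lambda=\Gamma$. Rearranging the equality gives the stated equation.

**Part (c).** The left side of (7) increases continuously and strictly from $\zeta$ to 1, so (7) has a unique root $G$. Let $U_1,\dots,U_K$ be independent Bernoulli$(\zeta)$ variables with average $\bar U$. We first show that $\Lambda$ is sufficient whenever some function $s=s(\bar U)$ satisfies
$$\Lambda^{-1}\le s\le\Lambda,\qquad\mathbb Es=1,\qquad\mathbb E[s\bar U]=1-\zeta.\tag{9}$$

By symmetry, (9) gives $\mathbb E[s\mid U_w]=\Gamma^{-1}+\omega U_w$. Take $Q=\bigotimes_wQ_w$ and fix $j$. Given $\mathbf Y\sim Q$, draw the $U_w$ independently with success probabilities $(r_{jw}(Y(w))-\Gamma^{-1})/\omega$. The pairs $(Y(w),U_w)$ are independent, and each $U_w$ is Bernoulli$(\zeta)$. Therefore
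$$\mathbb E[s\mid Y(w)]=\mathbb E[\Gamma^{-1}+\omega U_w\mid Y(w)]=r_{jw}(Y(w)).$$
The law $P_j$ with density $\mathbb E[s\mid\mathbf Y]$ has the required marginals and ratio bounds. By Lemma 9, (9) can be satisfied with $\Lambda=G$.

For the converse, first let $\zeta=k/N$ be rational. Let each $Q_w$ be uniform on $\mathbb Z_N$, and index trials by $\xi\in\mathbb Z_N^K$. Put
$$U_{\xi w}=\mathbb I(Y(w)-\xi_w\in\{1,\dots,k\}),\qquad r_{\xi w}=\Gamma^{-1}+\omega U_{\xi w}.$$
Suppose $\Lambda$ is sufficient, with joint laws $Q,P_\xi$ and densities $s_\xi=dP_\xi/dQ$. Draw $\xi$ uniformly and independently of $\mathbf Y\sim Q$. Whatever $Q$ is, the $U_{\xi w}$ are independent Bernoulli$(\zeta)$ variables. The random variable $s_\xi(\mathbf Y)$ satisfies the three conditions in (9), so Lemma 9 gives $\Lambda\ge G$.

For irrational $\Gamma$, approach it from below by rationals. The claim follows from monotonicity of $\Gamma^*$ and continuity of the root of (7).

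For $K=2$, let $s$ equal $\Gamma^{-2},1,\Gamma^2$ when $\bar U=0,\frac12,1$. This satisfies (9) with $\Lambda=\Gamma^2$. It also maximizes $s(\bar U-\frac12)$ pointwise over $[\Gamma^{-2},\Gamma^2]$. Hence $G=\Gamma^2$.

**Part (d).** Write $A=\gamma\sqrt K+K\min(\gamma,\gamma^2)$ and $B=\gamma+\log(1+\gamma\sqrt m)$. When $\gamma\le1/8$, set $k=\lfloor1/(64\gamma^2)\rfloor$. Then $4\gamma\sqrt k\le1/2$ and $1/k\le128\gamma^2$.

We use two elementary facts. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$. Also, $|s-1|\le t\le1/2$ implies $|\log s|\le2t$.

*Step 1: $\log\Gamma^*\lesssim A$.* Product laws give $\Gamma^*\le\Gamma^K$, which suffices if $\gamma>1/8$.

Suppose $\gamma\le1/8$ and $K\le k$. Put $Z=K(\bar U-\zeta)$ and $v=\zeta(1-\zeta)\ge3/16$. Then $\mathbb EZ^2=Kv$ and $\mathbb EZ^4=3K^2v^2+Kv(1-6v)\le3K^2v^2$, so $\mathbb E|Z|\ge\sqrt K/4$. Define
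$$s=1+\frac{K(1-2\zeta)}{\mathbb E|Z|}\big(\operatorname{sign}Z-\mathbb E\operatorname{sign}Z\big).$$
This satisfies both equalities in (9). Since $1-2\zeta=\tanh(\gamma/2)\le\gamma/2$, we have $|s-1|\le4\gamma\sqrt K$. Hence $\log\Gamma^*\le8\gamma\sqrt K\le1$.

If $K>k$, split the arms into blocks of size at most $k$ and take products across blocks. This gives $\log\Gamma^*\le\lceil K/k\rceil\le256K\gamma^2$.

*Step 2: $\log\Gamma^*\lesssim B$ when $\gamma\le1/8$.* Consider a group of $n\le k$ trials. For $v\in[-1,1]^n$, let $V\in\{-1,1\}^n$ have independent coordinates and mean $v$. With $\operatorname{sign}0=0$, define
$$\varphi(\varepsilon\mid v)=1+\mathbb E\operatorname{sign}(\varepsilon\cdot V),\qquad\varepsilon\in\{-1,1\}^n .$$
This is a probability density with respect to the uniform law, and $\varphi(\cdot\mid v)+\varphi(\cdot\mid-v)=2$. By symmetry, $\varepsilon$ has mean $\beta v$ under this density, where $n\beta$ is the mean absolute value of a sum of $n$ independent fair signs. The moment inequality gives $\beta\ge(3n)^{-1/2}$.

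For arm $w$, draw $Y(w)$ and $Y'$ independently from $Q_w$. Then draw $\varepsilon$ from $\varphi(\cdot\mid v)$, with
$$v_j=\frac{r_{jw}(Y(w))-r_{jw}(Y')}{\omega}.$$
The vector $v$ is symmetric in law, so $\varepsilon$ is marginally uniform. Also, $\mathbb E[\varepsilon_j\mid Y(w)]=\beta(r_{jw}(Y(w))-1)/\omega$.

The law of $\varepsilon$ is the same for every arm. We can therefore draw a single $\varepsilon$ and then draw the $Y(w)$ independently from their conditional laws. Call the resulting law $Q'$, and let $D_j$ be the signed measure with density $(\omega/\beta)\mathbb E[\varepsilon_j\mid\mathbf Y]$ with respect to $Q'$. The marginals of $D_j$ are $P_{jw}-Q_w$. Its density is bounded in absolute value by $\omega\sqrt{3n}\le4\gamma\sqrt n\le1/2$.

If $m\le k$, take $Q=Q'$ and $P_j=Q'+D_j$. This gives $\log\Gamma^*\le8\gamma\sqrt m\lesssim B$.

Otherwise split the trials into $t=\lceil m/k\rceil$ groups, and let $Q$ be the average of the groups' laws $Q'$. Using the law $Q'$ of the group containing $j$, put $P_j=Q/2+Q'/2+D_j$. This has the right marginals, and
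$$Q/2\le P_j\le Q/2+Q'\le(t+1)Q.$$
Thus $\Gamma^*\le2+128m\gamma^2$. Since $\gamma\sqrt m>1/8$ in this case, $\log\Gamma^*\lesssim B$.

*Step 3: $\log\Gamma^*\lesssim B$ when $\gamma>1/8$.* Put $P_{0w}=Q_w$, and let bars denote averages over $j=0,\dots,m$. By (6), $P_{jw}\ge\Gamma^{-2}\bar P_w$. Define
$$R_j=\bigotimes_w\frac{P_{jw}-\Gamma^{-2}\bar P_w}{1-\Gamma^{-2}},\qquad P_j=(1-\Gamma^{-2})R_j+\Gamma^{-2}\bar R,\qquad Q=P_0 .$$
The marginals of $\bar R$ are $\bar P_w$, so these laws have the right marginals. Every $P_j$ lies between $\Gamma^{-2}\bar R$ and $(m+1)\bar R$. Hence $\log\Gamma^*\le2\gamma+\log(m+1)\lesssim B$.

*Step 4: two lower bounds.* Let $\Lambda$ be sufficient, and put $\eta=1-\Gamma^{-1}$. For an integer $2\le N\le\Gamma+1$, let $Q_w$ be uniform on $N$ points. For an array $\xi=(\xi_{jw})$ of such points, let $P_{jw}$ be $(1-\eta)Q_w$ plus an atom of mass $\eta$ at $\xi_{jw}$. Then (6) holds. Define
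$$Z_j(y)=\sum_w\big(\mathbb I(y_w=\xi_{jw})-1/N\big),\qquad b=\frac{K\eta(1-1/N)}2 .$$
Any joint laws with these marginals satisfy $\mathbb E_QZ_j=0$ and $\mathbb E_{P_j}Z_j=2b$.

For the first bound, use the two points $\pm1$. Take $\xi$ to be an $m\times K$ submatrix of a Sylvester–Hadamard matrix of order at most $2\max(K,m)$. Then $\sum_jZ_j(y)^2=\|\xi y\|^2/4\le K\max(K,m)/2$. Since $|dP_j/dQ-1|\le\Lambda-1$, Cauchy–Schwarz gives $(K\eta/2)^2\le(\Lambda-1)^2\,\mathbb E_QZ_j^2$. Summing over $j$ yields
$$\Lambda\ge1+\eta\sqrt{\min(K,m)/2}.\tag{10}$$

For the second bound, note that $2b\le b+\Lambda\,\mathbb E_Q(Z_j-b)_+$. Hence every array $\xi$ satisfies
$$mb/\Lambda\le\max_y\sum_j(Z_j(y)-b)_+ .$$
Now choose $\xi$ uniformly at random. For fixed $y$, the $Z_j(y)$ are independent copies of $Z=\mathrm{Binomial}(K,1/N)-K/N$. For $t>0$, Jensen's inequality bounds the expected maximum by $t^{-1}\log\big(N^K(1+\mathbb Ee^{t(Z-b)})^m\big)$. Therefore
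$$\frac1\Lambda\le\frac1{tb}\Big(\frac{K\log N}m+\mathbb Ee^{t(Z-b)}\Big).\tag{11}$$

*Step 5: $\log\Lambda\gtrsim\min(A,B)$.* Suppose first that $\Gamma<256$, so that $\eta\asymp\gamma$. With $u_K=\eta^2K$ and $u_m=\eta^2m$, we have $A\asymp\sqrt{u_K}+u_K$ and $B\asymp\log(1+\sqrt{u_m})$.

If $u_m\le u_K$, then (10) gives $\log\Lambda\gtrsim B$. If $u_K\le\min(4,u_m)$, it gives $\log\Lambda\gtrsim A$.

In the remaining case $4<u_K<u_m$, and (10) gives $\Lambda>2$. Apply (11) with $N=2$ and $t=\eta$, using Hoeffding's bound $\mathbb Ee^{tZ}\le e^{Kt^2/8}$. We get $1/\Lambda\le3/u_m+e^{-u_K/8}$. Hence
$$\Lambda^3\ge4\Lambda\ge\min(u_m,e^{u_K/8}),$$
which proves the claim in this case.

Finally, suppose $\Gamma\ge256$. Take $N=\lfloor\Gamma+1\rfloor$ and $t=\log N$. Then $b\ge K/4$, $tb\ge1$ and $\mathbb Ee^{tZ}\le2^K\le N^{K/8}$. So (11) gives $1/\Lambda\le4/m+\Gamma^{-K/8}$. Since $\Lambda\ge\Gamma>5$,
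$$2\log\Lambda\ge\min(\log m,\ K\gamma/8),\qquad\log\Lambda\ge\gamma .$$
As $A\le2K\gamma$ and $B\le2\gamma+\frac12\log m$, the claim follows. ∎

### B.8 Proof of Theorem 7

Restrict all vectors indexed by trials to $\mathcal J_w$. When the program defining $\Phi_w$ is feasible, linear programming duality gives
$$\Phi_w(p,b)=\min\{p\cdot f:s\cdot f\ge b_s\text{ for all }s\}.$$
For any $g$, the vector
$$f(g,b)=g+\mathbf 1\max_s\frac{b_s-s\cdot g}{s\cdot\mathbf 1}$$
is dual feasible. If $g$ is itself dual feasible, then $f(g,b)\le g$. Since $p\ge0$, it follows that $\Phi_w(p,b)=\min_gp\cdot f(g,b)$.

Given $X=x$, the expected loss is the expression in braces in (3), with $\Phi_w(p,b)$ replaced by $p\cdot f(g,b)$. It is therefore at least $\sigma_x(c(x))$.

For the reverse inequality, restrict all coordinates of $a$ and $g$ to $[-M,M]$. The densities $p_w$ can be chosen jointly measurable in $(x,y)$. Lemma 8(b) then gives measurable minimizers, first for $g$ and then for $a$. Let $M\to\infty$. By monotone convergence in $y$, the minimal conditional risk decreases to (3). Monotone convergence in $x$ then gives the stated identity.

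For part (a), the identity shows that the average suboptimality of $\pi(X)$ in (4) is at most $\epsilon$ under the pooled law. This suboptimality is nonnegative, so its average under $Q_X$ is at most $C\epsilon$.

For part (b), put $\rho_1=\sigma_x(\delta_2-\delta_1)$ and $\rho_2=\sigma_x(\delta_1-\delta_2)$. The worst-case conditional regret of arm $w$ is $(\rho_w)_+$. By positive homogeneity,
$$\sigma_x(\delta_1-z)+\sigma_x(\delta_2-z)=z\cdot\rho .$$
If $z_w\ge1/2$, then
$$(\rho_w)_+-\min_k(\rho_k)_+\le\rho_w-\min_k\rho_k\le2\big(z\cdot\rho-\min_k\rho_k\big).$$
Integrating as in part (a) completes the proof. ∎

## C Proofs of Technical Results

### C.1 Proof of Lemma 10

Suppose (1) holds. Given $\mathbf Y\sim Q$, draw $S\in\mathcal V$ with independent coordinates and $\mathbb E[S_j\mid\mathbf Y]=dP_j/dQ$. Then $\nu_s=\mathbb P(S=s)$ and $N_{ws}(\cdot)=\mathbb P(Y(w)\in\cdot,\ S=s)$ have the stated properties.

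Conversely, for $\nu_s>0$ put $R_s=\bigotimes_w(N_{ws}/\nu_s)$, and define
$$Q=\sum_s\nu_sR_s,\qquad P_j=\sum_ss_j\nu_sR_s .$$
These measures have the required marginals and ratio bounds. Each $P_j$ has mass one because trial $j$ includes some arm. If the $P_{jw}$ have Lebesgue densities, so do $Q$ and $P_j$. Requiring absolutely continuous joint laws, as LSW do, thus leaves the feasible marginals unchanged.

For $m=1$, condition (6) is clearly necessary. If it holds, take
$$N_{w,\Gamma}=\frac{P_{1w}-Q_w/\Gamma}{\omega},\qquad N_{w,1/\Gamma}=Q_w-N_{w,\Gamma}.$$
These measures are nonnegative and have masses $\zeta$ and $1-\zeta$ for every $w$. ∎

### C.2 Proof of Lemma 11

Condition (6) is necessary, so assume it. Put $H_{jw}=(P_{jw}-Q_w/\Gamma)/\omega$. Then $0\le H_{jw}\le Q_w$ and $|H_{jw}|=\zeta$.

Write $N=N_{w,(\Gamma,\Gamma)}$. The equations of Lemma 10 force the other three measures for arm $w$ to be $H_{1w}-N$, $H_{2w}-N$ and $Q_w-H_{1w}-H_{2w}+N$. All four are nonnegative exactly when
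$$(H_{1w}+H_{2w}-Q_w)_+\le N\le H_{1w}\wedge H_{2w}.$$
The lower measure is dominated by the upper one. By interpolating between them, $|N|$ can take every value in
$$\Big[\frac{|(P_{1w}+P_{2w}-\kappa Q_w)_+|}\omega,\ \ \frac{1-\Gamma^{-1}-T_w}\omega\Big].$$

The mass $|N|$ determines the other three masses, by the same formulas in every arm. A common $\nu$ therefore exists if and only if these $K$ intervals have a common point. This means that every left endpoint is at most the smallest right endpoint, which is the stated condition. ∎
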